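# REPETITION REDUCES STRUCTURAL ERROR UNDER SMALL, BOUNDED PROMPT SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agreement among repeated responses of a language model can be converted into a deployment accuracy estimate by measuring its bias on labeled source prompts. A recent paper bounds the structural error of this conversion by $\Delta+2\eta v$. Here a class of witness functions approximates the bias within $\eta$, the witness means shift by at most $\Delta$, and the prompt populations differ by at most $v$ in total variation. We determine how far this bound can be improved for finite witness classes when the unknown density ratio is at most $W\ge2$. For small $v$, sufficiently many prompts, and $\eta\to0$, the optimal worst-case radius is asymptotic to $2\eta v+\min\{\Delta,\gamma\eta v\}$. The explicit coefficient $\gamma\in(0,2)$ depends on the number $K$ of responses per prompt. As $v\to0$, it equals $\tanh^2(K^{-1}\log(1/v))+\tanh^2(K^{-1}\log(W/v))+o(1)$. Below the threshold $\Delta=\gamma\eta v$, both terms of the earlier bound are simultaneously necessary for every estimator. Above it, repeated responses remove error that additional prompts cannot.

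## 1 INTRODUCTION

Suppose a model is unusually overconfident on a rare group of history questions. Nothing in their wording marks the group, and deployment makes it twice as common. Two responses per labeled prompt reveal the average overconfidence on history, but they need not reveal whether the rare group lies above or below that average. More responses expose higher moments of the overconfidence and leave the group less room to hide. This paper measures that effect.

Our starting point is *Repetition Is Not Accuracy in Large Language Model Evaluation* (Anonymous, 2026). Its Theorem 9 bounds the error of source calibration by a witness discrepancy $\Delta$ plus a residual term $2\eta v$. Its Proposition 20 shows that each coefficient is exact in isolation for that particular estimate. In its finite-sample interval, repeated responses affect only sampling noise.

These results leave open whether a different estimator can do better. The calibration uses only the mean of the source bias, whereas the labeled responses also indicate which witness is right. We optimize over all estimators, under the additional assumption that the unknown density ratio is bounded. There are four contributions.

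1. **Hidden prompt groups force both terms at once (Section 3).** For $v\le1/4$ and small $\eta$, two witnesses and exact-match scoring force a radius of nearly $2\eta v+\min\{\Delta,\gamma\eta v\}$, however many prompts are sampled.
2. **Polynomial corrections attain the lower bound (Section 4).** An explicit estimator reaches the same coefficient for every score and finite witness class when $v\le1/(17+5\log(W-1))$.
3. **Prompts and responses jointly select the coefficient (Section 5).** In that range, as $\eta\to0$, the radius decreases in discrete steps. With $n\gg\eta^{-2}$ prompts, the step indexed by an odd integer $k$ is reached when $K\ge2k$ and $n(K\eta^2)^k\to\infty$.
4. **Deleting the discrepancy costs a factor of two (Section 6).** This holds without declared values of $\eta$ or $v$, and the factor is optimal for every fixed $K$.

## 2 Problem Setting and Minimax Radius

We use the model of Anonymous (2026). A *task* specifies prompt and response spaces and a known measurable symmetric score $s_x$ with values in $[0,1]$. A *world* specifies source and target prompt laws $P,Q$, a generator $G(\cdot\mid x)$, and a truth $y^\star(x)$. For independent responses $A,A'$ to prompt $x$, accuracy, agreement, and agreement bias are

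$$a(x)=\mathbb E\,s_x(A,y^\star(x)),\qquad c(x)=\mathbb E\,s_x(A,A'),\qquad h=c-a.$$

The target risk is $R_Q=1-\mathbb E_Qa=1-\mathbb E_Qc+\mathbb E_Qh$.

The evaluator draws $n$ independent prompts from each population and $K\ge2$ conditionally independent responses to each prompt. Truths are observed only for source prompts. A witness class $\mathcal F$ is a known, nonempty, finite set of measurable functions from prompts to $[-1,1]$.

**Definition 1 (Admissible worlds and minimax radius).** Fix $\eta,v>0$, $W\ge2$, and $\Delta\in[0,\infty]$. A world is admissible if

$$Q\le WP,\qquad \mathrm{TV}(P,Q)\le v,\qquad \min_{f\in\mathcal F}\|h-f\|_{L_\infty(P)}\le\eta,\qquad \max_{f\in\mathcal F}|\mathbb E_Qf-\mathbb E_Pf|\le\Delta.$$

The radius of a task and witness class is the infimum of $r$ such that some estimator satisfies $\mathbb P(|\widehat R-R_Q|\le r)\ge1-\delta$ in every admissible world. For fixed $M\ge2$ and $\delta\in(0,1/2)$, let $r^\star$ be the supremum of this radius over tasks and classes with $|\mathcal F|\le M$.

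Theorem 9 of Anonymous (2026) gives

$$|R_Q-(1-\mathbb E_Qc+\mathbb E_Ph)|\le\Delta+2\eta v. \tag{1}$$

That inequality needs no overlap. Some overlap is necessary for removing $\Delta$, because two exact witnesses can disagree completely on target-only prompts. If the ratio $w=dQ/dP\le W$ were known, importance weighting would drive the radius to zero (their Corollary 21). Here only the bound $W$ is known.

Put $\lambda=W-1$. For an odd integer $k\ge1$ and $0<u\le1/2$, define

$$d_k(u)=\tanh^2\!\Big(\frac1k\operatorname{artanh}\sqrt{1-2u}\Big).$$

This is a decreasing bijection onto $[0,1)$. For $v\le1/4$, define

$$\gamma_k=\max\Big\{d_k(u_1)+d_k(u_2):\ u_1,u_2\in(0,\tfrac12],\ \frac{v}{\lambda u_1}+\frac{v}{u_2}\le1\Big\}, \tag{2}$$

$$r_k=2\eta v+\min\{\Delta,\gamma_k\eta v\},\qquad v_0(W)=\frac1{17+5\log\lambda}.$$

The feasible set in Eq. (2) is compact and contains $(2v/\lambda,2v)$.

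## 3 Lower Bounds from Hidden Prompt Groups

We first place a group of mass $u$ far from zero while hiding its sign from all low moments.

**Lemma 2 (Hidden atom).** *Let $k$ be odd, $0<u\le1/2$, and $d=d_k(u)$. There is a finitely supported random variable $\xi\in[d-1,d+1]$ such that $\mathbb P(\xi=1+d)=u$ and $\mathbb E\xi^j=\mathbb E(-\xi)^j$ for $0\le j\le k+1$.*

A bias offset $\eta\xi$ stays within $\eta$ of a witness offset $\eta d$. Its reflection stays within $\eta$ of $-\eta d$. Deployment can add mass $v$ to such a group in one topic and remove it from another. The risk then moves by $\eta v(2+d_k(u_1)+d_k(u_2))$ in a direction that the moments do not reveal. The constraint in Eq. (2) says that both topics fit inside the source population.

**Theorem 3 (Lower bound for every interval).** *Let $k$ be odd, $W\ge2$, $v\le1/4$, and $\eta\le1/256$. Set*

$$\varepsilon=\begin{cases}0,&K\le2k+3,\\ \sqrt n\,(100\eta\sqrt K)^{k+2},&K>2k+3.\end{cases}$$

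*There is an exact-match task with at most $2+1/(8\sqrt\eta)$ semantic classes and at most two witnesses with the following property. Every random interval $\mathcal I$ that covers $R_Q$ with probability at least $1-\delta$ in all admissible worlds satisfies*

$$\sup_{\text{admissible worlds}}\mathbb P\big(\operatorname{length}(\mathcal I)\ge2(1-16\sqrt\eta)\,r_k\big)\ge1-2\delta-\varepsilon.$$

*In particular, $r^\star\ge(1-16\sqrt\eta)r_k$ whenever $2\delta+\varepsilon<1$.*

Matching the moments of $h$ is not enough to prove this. Variation placed in accuracy reveals up to $K$ moments on the source. Variation placed in agreement can be limited to $\lfloor K/2\rfloor$ moments, but its reweighting is visible in target responses. The construction avoids both problems by arranging the possible accuracies in an arithmetic progression. Moving the truth by one step then reverses the bias offset of a reweighted prompt and leaves its responses unchanged. Appendices A.1 and A.2 give the proofs.

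## 4 Matching Intervals from Polynomial Corrections

Section 3 used low moments to conceal a shift. We now use the same moments to correct for it.

**Theorem 4 (Polynomial-corrected interval).** *Let $k$ be odd, $K\ge2k$, $W\ge2$, $v\le1/8$, and $\eta\le1$. Put $\bar\gamma=\gamma_k$ if $v\le v_0(W)$, and $\bar\gamma=d_k(v/\lambda)+d_k(v)$ otherwise. For every task and finite $\mathcal F$, there is an estimator such that, in every admissible world, with probability at least $1-\delta$,*

$$|\widehat R-R_Q|\le(2+\bar\gamma)\eta v+C\Big(1+\frac{\eta}{(K\eta^2)^{k/2}}\Big)\sqrt{\frac{\log(2|\mathcal F|/\delta)}n}.$$

*The constant $C$ depends only on $k,v,W$. The bound holds for $\Delta=\infty$.*

For each ordered pair of witnesses $(f,g)$, the estimator transfers their midpoint to the target and adds an odd polynomial of the source residual. The result cannot be much too small if $f$ is valid, or much too large if $g$ is valid. Taking a maximum over $f$ of a minimum over $g$ gives a two-sided guarantee. The polynomial is the Chebyshev polynomial underlying Lemma 2, which is why the constants agree. Appendices A.3 and A.4 give the details.

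## 5 Exact Radius under Prompt and Response Sampling

The two preceding bounds meet as the witness approximation becomes accurate.

**Theorem 5 (Exact first-order radius).** *Fix an odd $k$, $W\ge2$, and $0<v\le v_0(W)$. Let $\eta\to0$, and let $n,K,\Delta$ vary with $\eta$. Suppose that*

$$n\eta^2\to\infty,\qquad K\ge2k,\qquad n(K\eta^2)^k\to\infty,$$

*and that either $K\le2k+3$ or $n(K\eta^2)^{k+2}\to0$. Then*

$$r^\star=(1+o(1))\big(2\eta v+\min\{\Delta,\gamma_k\eta v\}\big).$$

Under these conditions, Eq. (1) is first-order minimax optimal when $\Delta\le\gamma_k\eta v$. Any discrepancy beyond that threshold can be removed.

For example, fix $K$ and take $n\asymp\eta^{-s}$ with $s>2$ and $s\notin\{6,10,14,\dots\}$. The theorem applies with the largest odd $k$ satisfying $2k\le K$ and $2k<s$. With abundant prompts, the coefficient therefore improves only at $K=6,10,14,\dots$.

For $W=2$, Eq. (2) reduces to $\gamma_k=2d_k(2v)$. At $v=0.01$ and $\Delta=\infty$, the limiting values are as follows.

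| Responses per prompt | 2–5 | 6–9 | 10–13 | 14–17 |
|---|---|---|---|---|
| $r^\star/(\eta v)$ | 3.92 | 2.83 | 2.37 | 2.20 |

The choice $K=2$ minimizes the concentration surcharge at a fixed call budget in Corollary 24 of Anonymous (2026). The table shows that it need not minimize the full radius when the budget is large.

For small shifts, one formula describes the entire transition.

**Corollary 6 (Logarithmic repetition threshold).** *Let $\Delta=\infty$. Let $\Gamma^-$ and $\Gamma^+$ be the iterated lower and upper limits of $r^\star/(\eta v)$ as first $n\to\infty$ and then $\eta\to0$. As $v\to0$, uniformly over $K\ge2$ and $W\ge2$,*

$$\Gamma^\pm=2+\tanh^2\!\Big(\frac{\log(1/v)}K\Big)+\tanh^2\!\Big(\frac{\log(W/v)}K\Big)+o(1).$$

The first hyperbolic term comes from the group that deployment removes. The second comes from the group it amplifies, which can be much rarer on the source. The coefficient is near four when $K\ll\log(1/v)$, near three when $\log(1/v)\ll K\ll\log(W/v)$, and near two when $K\gg\log(W/v)$. Appendix A.5 proves these statements.

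## 6 Accuracy Bounds without Declared Residuals

The estimator of Section 4 uses $\eta$ and $v$. A simpler correction needs neither. Write $\operatorname{osc}$ for the essential supremum minus the essential infimum under $P$.

**Proposition 7 (Discrepancy-free bound).** *Let $K\ge2$ and $W\ge2$. For every task and finite $\mathcal F$, there is an estimator such that, whenever $Q\le WP$, with probability at least $1-\delta$,*

$$|\widehat R-R_Q|\le2\,\mathrm{TV}(P,Q)\min_{f\in\mathcal F}\operatorname{osc}(h-f)+CW\sqrt{\frac{\log(2n|\mathcal F|/\delta)}n}.$$

*Here $C$ is universal. For fixed $K,W$ and $\delta<1/2$, the factor two cannot be reduced, even with two witnesses and any remainder that tends to zero uniformly over worlds.*

The joint radius in Theorem 9 of Anonymous (2026) has coefficient one on the oscillation term and also pays for the shift of $f$. Proposition 7 gives the exact price of dropping that payment. Its proof is in Appendix A.6.

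## 7 Related Work

**Accuracy transfer and misspecification.** The model and Eq. (1) are due to Anonymous (2026). Amortila et al. (2024) study regression with a finite class, uniform misspecification $\eta$, and a bounded density ratio. Their pairwise comparisons give asymptotic squared target error at most $17\eta^2$, which they improve to $10\eta^2$. Our target is a mean under a total variation constraint, and we determine its optimal constant as a function of the number of repeated observations.

**Moments from repeated responses.** Repeated Bernoulli trials reveal finitely many moments of a latent success probability (Tian et al., 2017). This observation yields identification bounds for voting accuracy, pass@$k$, and other benchmark functionals (Liu, 2026; Singh & Singh, 2026; Ye, 2026). Those bounds concern one population. Here an unknown reweighting must also remain hidden in a second sample. Moment matching is an established lower-bound method (Cai & Low, 2011; Wu & Yang, 2019), and the weights in Lemma 2 are the classical extrapolation weights of Hoel & Levine (1964).

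**Hidden reweighting.** Sharp bounds under bounded selection weights depend on tail averages of observed outcomes (Aronow & Lee, 2013; Dorn & Guo, 2023). Our outcome $h$ is latent, so its tails are only partly identified. Hiding structure in a domain too large for repeated inputs follows Robins & Ritov (1997) and Ben-David & Urner (2012).

**Pairwise estimation.** Combining one-sided pairwise estimates through maxima and minima follows Juditsky & Nemirovski (2018), who obtain near-minimax estimates on unions of convex sets by numerical optimization. Our contribution is an explicit pairwise correction for this model, together with worlds that attain its constant asymptotically.

## 8 Conclusion

Under a bounded density ratio and small shift, the two terms of the prompt-shift bound behave differently. The residual term $2\eta v$ survives every fixed number of responses. The discrepancy term is necessary up to an explicit threshold, and repetition lowers that threshold.

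The exact formula is first-order in $\eta$ and is proved for $v\le v_0(W)$. It is a worst-case statement: the hard tasks have a continuum of prompts and order $\eta^{-1/2}$ semantic classes. The higher steps require many prompts when $K\eta^2$ is small. The exact coefficient for larger shifts, or for a fixed number of semantic classes, is not determined here.

## A Complete Proofs

Let $T_k$ be the Chebyshev polynomial, so $T_k(\cos t)=\cos kt$ and $T_k(\cosh t)=\cosh kt$. It is odd for odd $k$, at least $-1$ on $[-1,\infty)$, and increasing on $[1,\infty)$.

Write $u=\frac12\operatorname{sech}^2\tau$ with $\tau\ge0$. Then $d=d_k(u)=\tanh^2(\tau/k)$ and $(1+d)/(1-d)=\cosh(2\tau/k)$. Consequently,

$$1+T_k\Big(\frac{1+d}{1-d}\Big)=1+\cosh2\tau=\frac1u. \tag{3}$$

### A.1 The hidden atom

*Proof of Lemma 2.* Put $y=(1+d)/(1-d)\ge1$. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the decreasing nodes $t_j=\cos(j\pi/k)$. Their product formula gives $\ell_j(y)=(-1)^j|\ell_j(y)|$. Since $T_k(t_j)=(-1)^j$, interpolation gives $\sum_j|\ell_j(y)|=T_k(y)$. By Eq. (3),

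$$u\,\delta_y+u\sum_{j=0}^k|\ell_j(y)|\,\delta_{(-1)^{j+1}t_j}$$

is a probability measure. An odd polynomial $p$ of degree at most $k$ has integral $u[p(y)-\sum_j\ell_j(y)p(t_j)]=0$.

Let $\xi$ be $1-d$ times a draw from this measure. It has the required support and atom. Its odd moments vanish through order $k$, and reflection preserves every even moment. □

### A.2 The lower bound

*Proof of Theorem 3.* We construct two worlds, compare their responses, and then hide the remaining prompt information.

**Parameters.** Start from a maximizer in Eq. (2). Increase $u_1,u_2$ toward $1/2$ if necessary, so that $d_z:=d_k(u_z)$, $z\in\{1,2\}$, satisfy

$$\eta v(d_1+d_2)=\min\{\Delta,\gamma_k\eta v\}.$$

Feasibility is preserved. Set $\pi_1=v/(\lambda u_1)$ and $\pi_2=1-\pi_1\ge v/u_2$.

Let $L=\lfloor1/(8\sqrt\eta)\rfloor$. Then $L\ge2$, $\eta L^2\le1/64$, and $1/L\le16\sqrt\eta$. Define

$$\sigma_z=2\eta(1+d_z),\qquad m_z=\sum_{i=1}^Li\sigma_z,\qquad c_z=\sum_{i=1}^L(i\sigma_z)^2+\frac{(1-m_z)^2}2.$$

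These satisfy $L\sigma_z\le1/32$, $m_z\le1/16$, and $7/16\le c_z\le1/2$.

**Two worlds.** A source prompt has topic $z$ with probability $\pi_z$. Given $z$, it has three independent attributes: an index $I$ uniform on $\{1,\dots,L\}$, a uniform sign $\chi$, and the variable $\xi$ of Lemma 2 for $u_z$. In world $\pm$, put

$$\theta=\pm(-1)^{z+1}\eta\xi,\qquad t_0=\tfrac58-c_z+I\sigma_z,\qquad t=t_0+\theta.$$

The truth is class $I$. The generator gives probability $i\sigma_z$ to each class $i\le L$. Two further classes have probabilities

$$\frac{1-m_z}2+\chi\sqrt{t/2},\qquad \frac{1-m_z}2-\chi\sqrt{t/2}. \tag{4}$$

We have $1/8\le t_0\le7/32$ and $|\theta|\le2\eta\le1/128$. Thus $0<t<1/4$, and both probabilities exceed $1/10$.

Exact matching gives $c=c_z+t$ and $a=I\sigma_z$, so $h=5/8+\theta$. Take the witnesses

$$f_\pm=\tfrac58\pm(-1)^{z+1}\eta d_z.$$

In world $\pm$, we have $|h-f_\pm|=\eta|\xi-d_z|\le\eta$.

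In each world, let $E_z$ be the event that the topic is $z$, that $\xi=1+d_z$, and that

$$I\sigma_z+\theta\in\{(j+\tfrac12)\sigma_z:1\le j\le L-1\}.$$

On this atom $|\theta|=\sigma_z/2$, so the last condition excludes exactly one value of $I$. Hence $P(E_z)=\pi_zu_z(1-1/L)$. Moreover, the conditional law of $(t,\chi)$ given $E_z$ is the same in both worlds.

With $v'=(1-1/L)v$, define

$$Q=P+v'P(\cdot\mid E_1)-v'P(\cdot\mid E_2). \tag{5}$$

The choice of $\pi_z$ gives $0\le dQ/dP\le W$. The total variation is $v'$, and each witness mean shifts by $\eta v'(d_1+d_2)\le\Delta$ in absolute value. Both worlds are admissible.

Since $\mathbb E\xi=0$, both worlds have $\mathbb E_Ph=5/8$ and the same $\mathbb E_Pc$. Eq. (5) then gives the same $\mathbb E_Qc$ in both, while

$$\mathbb E_Qh=\tfrac58\pm\eta v'(2+d_1+d_2).$$

Their risks differ by $2(1-1/L)r_k$.

**Response laws.** Let $\mu_\pm$ be the source law of $(z,I,A_1,\dots,A_K)$, and let $\nu_\pm$ be the target law of $(z,A_1,\dots,A_K)$. The last two terms in Eq. (5) contribute equally to $\nu_+$ and $\nu_-$. Therefore

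$$\nu_+-\nu_-\ \text{ is the marginal of }\ \mu_+-\mu_-. \tag{6}$$

Given $(z,I,\theta)$, the probability of a response sequence, averaged over $\chi$, is an even polynomial in $\sqrt t$ of degree at most $K$. It is thus a polynomial in $\theta$ of degree at most $\lfloor K/2\rfloor$. If $K\le2k+3$, Lemma 2 gives $\mu_+=\mu_-$, and Eq. (6) gives $\nu_+=\nu_-$.

For larger $K$, put $\zeta=40\eta\sqrt K$. We may assume $\zeta\le1/2$, since otherwise $\varepsilon>1$. Fix $(z,I,\chi)$, and let $\rho_\theta$ be the likelihood ratio of one response relative to $\theta=0$.

By Eq. (4), $\rho_\theta$ is analytic on a neighborhood of the complex disc $|\theta|\le1/20$. On that disc,

$$\big|\sqrt{(t_0+\theta)/2}-\sqrt{t_0/2}\big|\le2|\theta|,$$

so $|\rho_\theta-1|\le20|\theta|$. Also $\mathbb E_0\rho_\theta=1$. Thus $\Lambda_\theta=\prod_{j=1}^K\rho_\theta(A_j)$ satisfies

$$\mathbb E_0|\Lambda_\theta|^2\le(1+400|\theta|^2)^K<4\qquad\text{for }|\theta|\le\frac1{20\sqrt K}.$$

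Cauchy's formula bounds the $L_2$ norm of its $j$th Taylor coefficient by $2(20\sqrt K)^j$. Moment matching now yields

$$\big\|\mathbb E_\xi(\Lambda_{\eta\xi}-\Lambda_{-\eta\xi})\big\|_2\le4\sum_{j\ge k+2}\zeta^j\le8\zeta^{k+2}. \tag{7}$$

The function $\rho_\theta\rho_{-\theta}-1$ is even, vanishes at zero, and has modulus at most three on the disc of radius $1/20$. The Schwarz lemma for a double zero bounds its modulus by $3(20|\theta|)^2$. For real $|\theta|\le2\eta$, it follows that

$$\Lambda_\theta\Lambda_{-\theta}\ge(1-3\zeta^2/K)^K\ge\tfrac14,$$

and hence $\Lambda_\theta+\Lambda_{-\theta}\ge1$.

Let $\mu_0$ be the source law with $\theta=0$, and let $\nu_0$ be its marginal without $I$. We have shown that $\mu_++\mu_-\ge\mu_0$. The event $\xi\ne1+d_z$ has conditional probability at least $1/2$ given $(z,I,\chi)$, and $Q=P$ on it. Hence $\nu_++\nu_-\ge\nu_0/2$.

By Cauchy–Schwarz, marginalization cannot increase a sum of the form $\sum(p-p')^2/p_0$. Eqs. (6) and (7) therefore give

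$$\sum(\sqrt{\mu_+}-\sqrt{\mu_-})^2\le\sum\frac{(\mu_+-\mu_-)^2}{\mu_0}\le64\zeta^{2k+4},$$

$$\sum(\sqrt{\nu_+}-\sqrt{\nu_-})^2\le2\sum\frac{(\nu_+-\nu_-)^2}{\nu_0}\le128\zeta^{2k+4}.$$

These squared Hellinger distances are subadditive over products and dominate squared total variation. The two laws $\mu_\pm^{\otimes n}\otimes\nu_\pm^{\otimes n}$ thus have total variation distance at most $\sqrt{192n}\,\zeta^{k+2}\le\varepsilon$.

**Prompt identities.** Realize both worlds on $\{1,2\}\times[0,1)$. Under $P$, the second coordinate is uniform, and a finite partition within each topic encodes $(I,\chi,\xi)$.

Cut $[0,1)$ into $N$ equal bins. Permute them uniformly and apply an independent uniform cyclic rotation inside each bin. Relabeling the second coordinate by this bijection preserves $P$, the witnesses, admissibility, and risk. Let $\mathbf P_\pm$ be the data laws averaged over the relabeling.

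Before relabeling, each sampled second coordinate has density at most $W$. The probability that two of the $2n$ coordinates share a bin is at most $2n^2W/N$. Given any original sample with distinct bins, the relabeled coordinates are uniform subject to occupying distinct bins. That conditional law depends on neither the sample nor the world. Consequently,

$$\mathrm{TV}(\mathbf P_+,\mathbf P_-)\le\varepsilon+4n^2W/N.$$

A valid interval therefore contains both risks with $\mathbf P_+$-probability at least $1-2\delta-\varepsilon-4n^2W/N$. The supremum over admissible worlds is at least this mixture probability. Letting $N\to\infty$ proves the theorem. □

### A.3 The pointwise correction

Define $S(u)=u(1+d_k(u))$ and $J(u)=S(u)-uS'(u)$.

**Lemma 8 (Concavity and balance).** *The function $S$ is concave on $(0,1/2]$. On $(0,1/2)$, the function $J$ is positive and strictly increasing, with $J(0+)=0$. For $u\le1/8$, we have $S'(u)\ge1$. If $v\le v_0(W)$, there are $u_1,u_2\in(0,1/8]$ with*

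$$\lambda J(u_1)=J(u_2),\qquad \frac v{\lambda u_1}+\frac v{u_2}=1. \tag{8}$$

*Proof.* With $u=\frac12\operatorname{sech}^2\tau$, differentiation gives

$$J(u)=u\,b(\tau),\qquad b(\tau)=\frac{\tanh(\tau/k)\operatorname{sech}^2(\tau/k)}{k\tanh\tau}.$$

Thus $J>0$ and $J(0+)=0$. Both $\tanh(\tau/k)/\tau$ and $\operatorname{sech}^2(\tau/k)$ decrease in $\tau$. Hence $b(\tau)/\tau$ decreases, and

$$\frac{d}{d\tau}\log J\le-2\tanh\tau+\frac1\tau-(\coth\tau-\tanh\tau)<0.$$

So $J$ increases in $u$. Since $J'=-uS''$, the function $S$ is concave.

Next, $S'(u)-1=d_k(u)-b(\tau)$. If $u\le1/8$, then $\tau>1.3$ and $\tanh\tau\ge\sqrt3/2$. Therefore

$$\frac{d_k(u)}{b(\tau)}=k\sinh(\tau/k)\cosh(\tau/k)\tanh\tau\ge\tau\tanh\tau>1.$$

Finally, for each $u_2\le1/8$, the equation $\lambda J(u_1)=J(u_2)$ determines $u_1\le u_2$ continuously. The quantity $\Phi=1/(\lambda u_1)+1/u_2$ diverges as $u_2\to0$.

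At $u_2=1/8$, let $\tau_i$ correspond to $u_i$ and put $y=u_2/(\lambda u_1)$. Then $y=b(\tau_1)/b(\tau_2)\le\tau_1/\tau_2$ and $\cosh^2\tau_1=4\lambda y$. It follows that

$$1.3y\le\tau_1\le\log(4\sqrt{\lambda y})\le1.39+\tfrac12\log\lambda+\tfrac12(y-1).$$

Thus $\Phi=8+8y\le17+5\log\lambda\le1/v$. The intermediate value theorem gives Eq. (8). □

Fix any $u_1,u_2\in(0,1/8]$. Set $\alpha_i=S'(u_i)$, $\kappa_i=J(u_i)$, and $\kappa=\max\{\lambda\kappa_1,\kappa_2\}$. For $D\in\mathbb R$, define odd polynomials

$$p_{i,D}(t)=\begin{cases}\kappa_iT_k\big(t/(1-|D|)\big),&1-|D|>\kappa_i,\\ t,&1-|D|\le\kappa_i,\end{cases}\qquad q_D=\begin{cases}\lambda p_{1,D},&D\ge0,\\-p_{2,D},&D<0.\end{cases}$$

**Lemma 9 (Pointwise correction).** *For $0\le w\le W$ and $|t-D|\le1$,*

$$(w-1)t-q_D(t)\le\alpha_1(w-1)_++\alpha_2(1-w)_++\kappa.$$

*Proof.* We first show that

$$(t-\alpha_i)_+\le\kappa_i+p_{i,D}(t)\qquad\text{for }|D|-1\le t\le|D|+1. \tag{9}$$

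In the linear case, $t\ge-\kappa_i$, and Eq. (9) follows immediately.

In the Chebyshev case, the right side is nonnegative, so assume $t>\alpha_i\ge1$. Since $t\le1+|D|<2$, we can write $t=1+d_k(u)$ with $d_k(u)\le|D|$. Eq. (3) and monotonicity give $\kappa_i+p_{i,D}(t)\ge\kappa_i/u$. The tangent to $S$ at $u_i$ gives $ut=S(u)\le\kappa_i+\alpha_iu$. Together these prove Eq. (9).

For $0\le w\le W$,

$$(w-1)t-\alpha_1(w-1)_+-\alpha_2(1-w)_+\le\lambda(t-\alpha_1)_++(-t-\alpha_2)_+.$$

If $D\ge0$, then $t\ge-1$, so the second term on the right vanishes. Apply Eq. (9) to $t$. If $D<0$, then $t\le1$, so the first term vanishes. Apply Eq. (9) to $-t$. In both cases the right side is at most $\kappa+q_D(t)$. □

### A.4 The estimator

*Proof of Theorem 4.* For $f,g\in\mathcal F$, define functions of the prompt

$$\psi=\frac{f+g}2,\qquad D=\frac{f-g}{2\eta},\qquad t=\frac{h-\psi}\eta,$$

and set

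$$R_{fg}=1-\mathbb E_Qc+\mathbb E_Q\psi+\mathbb E_P[h-\psi+\eta q_D(t)].$$

Then $R_Q-R_{fg}=\eta\,\mathbb E_P[(w-1)t-q_D(t)]$.

**Population error.** Let $f^\star$ satisfy $|h-f^\star|\le\eta$ almost surely. If $f=f^\star$, then $|t-D|\le1$. If $g=f^\star$, then $|-t-D|\le1$. Apply Lemma 9, using the oddness of $q_D$ in the second case. Since $\mathbb E_P(w-1)_+=\mathbb E_P(1-w)_+\le v$, we obtain

$$R_{f^\star g}\ge R_Q-r,\qquad R_{ff^\star}\le R_Q+r,\qquad r=\eta[v(\alpha_1+\alpha_2)+\kappa]. \tag{10}$$

If $v\le v_0(W)$, choose $u_1,u_2$ by Eq. (8). Otherwise choose $u_1=v/\lambda$ and $u_2=v$. In either case, $\kappa\le v\kappa_1/u_1+v\kappa_2/u_2$. Since $\alpha_i+\kappa_i/u_i=1+d_k(u_i)$, this gives $r\le(2+\bar\gamma)\eta v$.

**Unbiased estimates.** At a source prompt $X$, form $k$ disjoint blocks, each containing $\lfloor K/(2k)\rfloor$ disjoint response pairs. Let $\widehat h_j$ be the average of $s_X(A,A')-s_X(A,y^\star(X))$ over block $j$. Given $X$, these variables are independent, lie in $[-1,1]$, have mean $h(X)$, and have variance at most $4k/K$. Put $\widehat t_j=(\widehat h_j-\psi(X))/\eta$.

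In the linear case, set $\widehat q=q_D(\widehat t_1)$. In the Chebyshev case, use the factorization $T_k(y)=2^{k-1}\prod_{j=1}^k(y-y_j)$, where $|y_j|<1$. Define $\widehat q$ by substituting $\widehat t_j$ for $t$ in the $j$th factor of $q_D$. Conditional independence gives $\mathbb E[\widehat q\mid X]=q_D(t)$.

Pair each source prompt with a distinct target prompt $Z$, whose first two responses are $A,A'$. This produces $n$ independent copies of

$$Y_{fg}=1-s_Z(A,A')+\psi(Z)+\widehat h_1-\psi(X)+\eta\widehat q,\qquad \mathbb EY_{fg}=R_{fg}.$$

**Sampling error.** Suppose that $f$ or $g$ equals $f^\star$. In the linear case, $|\eta\widehat q|\le2\lambda$. In the Chebyshev case, $|t|\le2$ and $1-|D|>\min_i\kappa_i$. Each factor of $\widehat q$ then has conditional second moment at most $C(1+1/(K\eta^2))$. Since $\eta\le1$,

$$\operatorname{Var}(Y_{fg})\le C\big(1+\eta^2(K\eta^2)^{-k}\big).$$

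We use the median-of-means bound (Lugosi & Mendelson, 2019). For $\delta'\le1/2$ and $n\ge C_0\log(1/\delta')$ iid observations of variance $V$, it gives an estimate within $C_0\sqrt{V\log(1/\delta')/n}$ of the mean with probability at least $1-\delta'$. The constant $C_0$ is universal, and $V$ need not be known.

Let $\widehat R_{fg}$ be this estimate with $\delta'=\delta/(2|\mathcal F|)$. For smaller $n$, the theorem is trivial after enlarging $C$. With probability at least $1-\delta$, all estimates involving $f^\star$ have error at most the sampling term in the theorem. Call that term $e_n$, and define

$$\widehat R=\max_f\min_g\widehat R_{fg}.$$

On this event, Eq. (10) gives

$$R_Q-r-e_n\le\min_g\widehat R_{f^\star g}\le\widehat R\le\max_f\widehat R_{ff^\star}\le R_Q+r+e_n. \tag{11}$$

This proves the theorem. □

### A.5 The exact radius

*Proof of Theorem 5.* Under the stated conditions, $\varepsilon\to0$ in Theorem 3. Hence $r^\star\ge(1-o(1))r_k$.

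The sampling term in Theorem 4 is $o(\eta)$, so $r^\star\le(2+\gamma_k)\eta v+o(\eta)$. Estimating the center in Eq. (1) by bounded sample averages also gives $r^\star\le\Delta+2\eta v+O(n^{-1/2})$. Taking the smaller bound gives $r^\star\le r_k+o(\eta)$. The claim follows because $r_k\ge2\eta v$. □

For the formula at $W=2$, the constraint in Eq. (2) is tight at a maximizer because $d_k$ decreases. The weights $v/u_i$ then sum to one, and concavity gives

$$v(2+\gamma_k)=\sum_i\frac v{u_i}S(u_i)\le S(2v).$$

Equality holds at $u_1=u_2=2v$, so $\gamma_k=2d_k(2v)$.

*Proof of Corollary 6.* Let $k$ be the largest odd integer with $2k\le K$, so that $K\le2k+3$. Every feasible pair in Eq. (2) has $u_1\ge v/\lambda$ and $u_2\ge v$. For $v\le1/8$, Theorems 3 and 4 therefore give

$$2+d_k(2v/\lambda)+d_k(2v)\le2+\gamma_k\le\Gamma^-\le\Gamma^+\le2+d_k(v/\lambda)+d_k(v).$$

We have $\operatorname{artanh}\sqrt{1-2u}=\frac12\log(1/u)+O(1)$ and $W/2\le\lambda\le W$. Each hyperbolic argument in these bounds is thus the corresponding argument in the corollary multiplied by $(1+o(1))K/(2k)$, uniformly in $W$.

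The function $s\mapsto\tanh^2(e^s)$ is uniformly continuous, and $K/(2k)\to1$ as $K\to\infty$. Any prescribed tolerance is therefore met for all $K$ above some $K_0$ and all small $v$. For $K\le K_0$, all the hyperbolic terms tend to one uniformly as $v\to0$. □

### A.6 The discrepancy-free bound

*Proof of Proposition 7.* Consider the bands $B(x)=[f(x)+i/n,f(x)+j/n]$, where $f\in\mathcal F$ and $-2n\le i\le j\le2n$ are integers. Some band $B^\star$ contains $h$ almost surely and has width at most $\min_f\operatorname{osc}(h-f)+2/n$.

For an ordered pair $(B,B')$, let $\psi(x)$ be the average of the larger lower endpoint and the smaller upper endpoint. It lies in both bands if they intersect, and between them otherwise. Set $\omega(x)=1$ if they intersect, $\omega(x)=W$ if $B$ lies above $B'$, and $\omega(x)=0$ if $B$ lies below $B'$. Define

$$R_{BB'}=1-\mathbb E_Qc+\mathbb E_Q\psi+\mathbb E_P[\omega(h-\psi)].$$

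Then $R_Q-R_{BB'}=\mathbb E_P[(w-\omega)(h-\psi)]$.

If $B=B^\star$, the integrand is nonpositive where the bands are disjoint and is at most $|w-1|\operatorname{width}(B^\star)$ elsewhere. If $B'=B^\star$, the same statements hold for its negative. Thus Eq. (10) holds for bands with $r=2\,\mathrm{TV}(P,Q)\operatorname{width}(B^\star)$.

Using one response pair per prompt, each $R_{BB'}$ has an unbiased sample average with summands of size $O(W)$. There are at most $(4n+1)^2|\mathcal F|$ bands. Hoeffding's inequality, a union bound, and Eq. (11) give the claimed upper bound.

For sharpness, take $\Delta=\infty$ and an odd $k$ with $K\le2k+3$. A coefficient $C'<2$ with a uniformly vanishing remainder would give radius $2C'\eta v+o(1)$ on the task of Theorem 3. That theorem forces radius at least $(1-16\sqrt\eta)(2+\gamma_k)\eta v$ for every $n$. Since $\gamma_k\to2$ as $v\to0$, choosing $v$ and $\eta$ small and then $n$ large gives a contradiction. □
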